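# The number of Givens rotations that restore a band matrix after a rank one update

Claude

*Autonomous unpublished manuscript*

Quasi-Newton trust region algorithms can hold their second derivative approximation as an orthogonal transformation of a symmetric $n\times n$ matrix of band-width $2s+1$. The band form then has to be restored after every change of rank one. Powell gave a procedure that uses $\mathcal O(n^2/s)$ Givens rotations of adjacent rows and columns. We ask how many rotations are needed in the worst case when their planes and angles are unrestricted. For $1\le s<n/2$, the answer is $n\min[s,n/s]$ to within a factor of $\mathcal O(\log^7n)$, and it has the exact magnitude $n^2/s$ when $s\ge n^{1/2}$. Thus Powell's procedure is optimal in magnitude for wide bands, but not for narrow ones. In particular, every symmetric tridiagonal matrix, with or without a rank one update, is diagonalized exactly by $\mathcal O(n\log^7n)$ rotations. On the other hand, a multiple of $n\log n$ rotations is necessary to restore tridiagonal form on a nonempty open set of data, which proves Powell's conjecture that $\mathcal O(n)$ are not enough. We count only the rotations, and not the work of finding their angles.

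## 1. Introduction

An iteration of a trust region algorithm usually solves the equations $(B+\lambda I)d=-g$ for several values of $\lambda$. Each solution is cheap if $B$ is available as an orthogonal transformation of a band matrix $M$. Quasi-Newton formulae alter $B$ by one or two symmetric terms of rank one, so Powell (1997) studied the following task. Given a real symmetric $n\times n$ matrix $M$ of band-width $2s+1$, which means $M_{ij}=0$ for $|i-j|>s$, and given $\phi\in\mathbb R$ and $r\in\mathbb R^n$, find a product $\Omega$ of Givens rotations such that

$$\Omega^T(M+\phi\, rr^T)\,\Omega \tag{1.1}$$

has band-width $2s+1$ too. He showed that $\mathcal O(n^2/s)$ rotations are sufficient. For $s=1$ he conjectured that $\mathcal O(n)$ rotations cannot suffice, and he gave reasons for expecting the magnitude $n^2$.

Those reasons apply to rotations of adjacent rows and columns, and they assume that zeros do not occur unexpectedly. Similarly, Stewart (1997) proves quadratic lower bounds for the tridiagonalization of several kinds of sparse matrices, in a model that excludes accidental cancellation. We ask whether these magnitudes belong to the task or to the restrictions.

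We let a rotation act in the plane of any two coordinates through any angle. We define $R(n,s)$ to be the least number of rotations that is sufficient for the task (1.1) for all $M$, $\phi$ and $r$, the planes and angles being allowed to depend on the data. Our results are as follows, all constants being absolute.

**Theorem 1:** There is a constant $c>0$ such that, for $s=1$, $\phi=1$ and all sufficiently large $n$, the task (1.1) requires at least $c\,n\log n$ rotations on a nonempty open set of data $(M,r)$.

**Theorem 2:** Let $1\le s<n/2$, let $\phi\ne0$, and let every component of $r$ be nonzero. Then, for almost every symmetric $M$ of band-width $2s+1$, the task (1.1) requires at least $n\min[s,n/s]/512$ rotations.

**Theorem 3:** Let $A$ be the sum of a real symmetric $n\times n$ matrix of band-width $2s+1$ and a real symmetric matrix of rank $p$, where $n\ge2$. Then $\Omega^TA\,\Omega$ is diagonal for some product $\Omega$ of $\mathcal O((s+p)\,n\log^7n)$ Givens rotations of $\mathbb R^n$.

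Theorems 2 and 3 and Powell's procedure give the bounds

$$\frac{n\min[\,s,\,n/s\,]}{512}\;\le\;R(n,s)\;\le\;\mathcal O\big(n\min[\,s\log^7n,\;n/s\,]\big),\qquad 1\le s<n/2. \tag{1.2}$$

Apart from logarithms, therefore, the hardest case is $s\approx n^{1/2}$, where about $n^{3/2}$ rotations are needed.

The fast methods that are closest to Theorem 3 give up either orthogonality or exactness. Gerasoulis (1988) and Driscoll, Healy and Rockmore (1997) apply Cauchy matrices and discrete polynomial transforms exactly in $\mathcal O(n\log^2n)$ operations, but their steps are not orthogonal. Gu and Eisenstat (1995) apply the eigenvector matrices of rank one updates to a prescribed accuracy by the fast multipole method. Le Magoarou, Gribonval and Tremblay (2018) and Frerix and Bruna (2019) search numerically for short products of rotations that approximate eigenvector matrices. For an exact factorization of the eigenvector matrix of a rank one update into rotations, the recent work of Reznik (2026) uses the general quadratic number, and we know of no published subquadratic bound.

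Theorems 1 and 2 are proved in Sections 2 and 3. Section 4 factorizes the eigenvector matrix of a rank one update with the help of extra coordinates. Section 5 removes these coordinates and completes the proof of Theorem 3. Some consequences are noted in Section 6.

The *cost* $\rho(Q)$ of an orthogonal matrix $Q$ is the least number of rotations whose product is $Q\Sigma$ for some diagonal matrix $\Sigma$ of signs. These signs do not affect band-widths. We have $\rho(QQ')\le\rho(Q)+\rho(Q')$ and $\rho(Q^T)=\rho(Q)$, and a relabelling of the coordinates preserves the cost. In $m$ dimensions a permutation costs less than $m$, and every orthogonal matrix costs at most $\frac12m(m-1)$. The matrices whose cost is at most a given number form a compact set.

## 2. A lower bound for tridiagonal updating

We employ the result of Ailon (2013) that one rotation increases the entropy

$$H(\Omega)=-\sum_{i,j}\Omega_{ij}^2\log_2\Omega_{ij}^2 \tag{2.1}$$

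of an orthogonal matrix by at most two, which implies $H(\Omega)\le2\rho(\Omega)$. The difficulty is that the task (1.1) has many solutions, and all of them must be shown to have large entropy. We let $M$ have double eigenvalues, which the update splits by very different amounts in random directions.

Let $N=\lfloor n/2\rfloor$, and let $J$ be the $N\times N$ tridiagonal matrix with zeros on the diagonal and ones beside it. Its eigenvalues $\lambda_j\in(-2,2)$ are distinct, and the components of its unit eigenvectors $v_j$ have modulus at most $(2/N)^{1/2}$. We set $M=J\oplus J$. If $n$ is odd, we append the diagonal element $3$ to $M$ and a zero component to the vectors below. For any angles $\psi_j$, the vectors

$$x_j=(\cos\psi_j\,v_j,\ \sin\psi_j\,v_j),\qquad y_j=(-\sin\psi_j\,v_j,\ \cos\psi_j\,v_j) \tag{2.2}$$

are an orthonormal basis of the eigenspace of $\lambda_j$. Let $t=\lfloor N^{1/3}\rfloor$, and let $\mathcal U$ be the set of unit vectors that have at most $t$ nonzero components. The Cauchy–Schwarz inequality gives

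$$p_j(u):=(u^Tx_j)^2+(u^Ty_j)^2\le2t/N,\qquad u\in\mathcal U. \tag{2.3}$$

**Lemma 1:** For large $n$, the angles can be chosen so that

$$f(u):=\Big\{\sum_{j=1}^N\max\big[(u^Tx_j)^2,\,(u^Ty_j)^2\big]\Big\}^{1/2}\le0.95,\qquad u\in\mathcal U. \tag{2.4}$$

**Proof:** Let the angles be independent and uniform on $[0,2\pi]$. For fixed $u\in\mathcal U$, the $j$-th term of the sum lies in $[\frac12p_j,p_j]$, and its mean is $(\frac12+\frac1\pi)p_j\le0.82p_j$. We have $\sum p_j\le1$ and $\sum p_j^2\le2t/N$. Hence the inequality of Hoeffding (1963) bounds the probability of $f(u)^2>0.85$ by $\exp(-0.0036N/t)$.

Now $\mathcal U$ has a $0.02$-net of at most $(101n)^t$ points, and $t\log(101n)=o(N/t)$. Therefore some angles give $f^2\le0.85$ throughout the net. Because $f$ is a seminorm that is bounded by the Euclidean norm, we deduce $f\le0.85^{1/2}+0.02<0.95$ on $\mathcal U$. □

We fix these angles, and we consider the matrices

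$$A_\varepsilon=M+r_\varepsilon r_\varepsilon^T,\qquad r_\varepsilon=\sum_{j=1}^N\varepsilon^jy_j,\qquad\varepsilon>0. \tag{2.5}$$

Each $x_j$ remains an eigenvector with eigenvalue $\lambda_j$. As $\varepsilon\to0$, one other eigenvalue $\mu_j$ tends to $\lambda_j$, and its unit eigenvector, with a suitable sign, tends to $y_j$. The secular equation $\sum_i\varepsilon^{2i}/(\mu_j-\lambda_i)=1$ shows that $(\mu_j-\lambda_j)/\varepsilon^{2j}\to1$. Thus, if $\chi$ is the characteristic polynomial of $A_\varepsilon$, the ratio $\chi'(\mu_j)/\varepsilon^{2j}$ has a finite nonzero limit.

Suppose that every $A_\varepsilon$ has a tridiagonal form $T_\varepsilon=\Omega_\varepsilon^TA_\varepsilon\Omega_\varepsilon$ with $\rho(\Omega_\varepsilon)\le m$. We let $\varepsilon\to0$ through a sequence on which $\Omega_\varepsilon$ has a limit $\Omega$. Then $\rho(\Omega)\le m$, and $T=\Omega^TM\Omega$ is tridiagonal.

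We split $T$ into unreduced diagonal blocks. The eigenvalues of each block are simple, so each $\lambda_j$ belongs to exactly two blocks. The columns of $\Omega$ that correspond to a block span a space that has an orthonormal basis of eigenvectors of $M$ with different eigenvalues. We call these basis vectors the *modes* of the block. A mode is *aligned* if it is $\pm x_j$ or $\pm y_j$ for some $j$. The two modes of $\lambda_j$ are orthogonal, so both or neither of them are aligned.

**Lemma 2:** Among the eigenvalues that are shared by two given blocks, at most one has unaligned modes.

**Proof:** Let $a$ be the last index of the earlier block and $b$ the first index of the later one. Let $\lambda_j$ be shared, and let $w$ be the unit eigenvector of $T_\varepsilon$ for $\mu_j$ that tends to $\Omega^Ty_j$. The $(a,b)$ element of the identity $\operatorname{adj}(\mu_jI-T_\varepsilon)=\chi'(\mu_j)ww^T$ is Paige's formula (see Parlett, 1980)

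$$\chi'(\mu_j)\,w_aw_b=\beta_a\beta_{a+1}\cdots\beta_{b-1}\;\chi_{<a}(\mu_j)\,\chi_{>b}(\mu_j). \tag{2.6}$$

Here $\beta_i=(T_\varepsilon)_{i\,i+1}$, while $\chi_{<a}$ and $\chi_{>b}$ are the characteristic polynomials of the principal submatrices of $T_\varepsilon$ on the indicated indices.

The last two factors have nonzero limits. Indeed, $\lambda_j$ belongs to no other block, and, by strict interlacing, it ceases to be an eigenvalue of an unreduced block when the first or last row and column are deleted.

If the modes of $\lambda_j$ are unaligned, then $y_j$ includes a nonzero multiple of each of them. The end components of an eigenvector of an unreduced block are nonzero, so $w_aw_b$ has a nonzero limit. Hence $\beta_a\cdots\beta_{b-1}/\varepsilon^{2j}$ has a finite nonzero limit, which can happen for at most one $j$. □

We call a block *short* if its order is at most $N/(4t)$ and it does not have the eigenvalue $3$, and we let $\nu$ be the sum of the orders of the short blocks. For large $n$ there are at most $10t$ other blocks. Therefore Lemma 2 bounds the number $\kappa$ of unaligned modes by

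$$\kappa\le2\nu+100t^2+1. \tag{2.7}$$

For each column $q$ of $\Omega$, let $\omega(q)=\max\{(u^Tq)^2:u\in\mathcal U\}$. If $q$ belongs to a short block, then inequality (2.3) gives $\omega(q)\le\frac12$. In every case we can write $q=q'+q''$, where $q'$ and $q''$ are combinations of the aligned and the unaligned modes of its block. The aligned modes of one block have different indices $j$, so $|u^Tq'|\le f(u)$. Hence $\omega(q)\le\omega(q)^{1/2}\le0.95+\|q''\|$. The sum of $\|q''\|^2$ over all columns is $\kappa$, and we obtain

$$\sum_q\omega(q)\le\min\big[\,n-\tfrac12\nu,\ \ 0.95n+(\kappa n)^{1/2}\,\big]\le n-n/4000 \tag{2.8}$$

for large $n$. The last step uses the first term if $\nu\ge n/2000$, and otherwise it uses the second term with the bound (2.7).

Fewer than $t$ components of $q$ satisfy $q_i^2>1/t$, and their squares sum to at most $\omega(q)$. Thus $q$ contributes at least $(1-\omega(q))\log_2t$ to the entropy, which implies

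$$m\ge\tfrac12H(\Omega)\ge(n\log_2t)/8000. \tag{2.9}$$

It follows that some $A_\varepsilon$ requires at least $(n\log_2t)/8000$ rotations. The data for which fewer rotations suffice form a closed set, so Theorem 1 is proved.

## 3. A lower bound for band matrices

Let $\mathcal B$ be the linear space of symmetric matrices of band-width $2s+1$. For an orthogonal matrix $\Omega$, we define

$$\mathcal L(\Omega)=\{N\in\mathcal B:\ \Omega^TN\,\Omega\in\mathcal B\}. \tag{3.1}$$

If one $\Omega$ performs the task (1.1) for two choices of $M$, with the same $\phi$ and $r$, then their difference is in $\mathcal L(\Omega)$. We will show that this space has large codimension whenever $\Omega$ performs the task for a general $M$. Many free angles are then needed to serve all $M$.

We assume $s\le n/32$ until the end of the section, and we set $k=\min[s,\lfloor n/(32s)\rfloor]$. We call $M$ *regular* if every $k$ rows of the matrix

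$$K=\big(r\ \ Mr\ \cdots\ M^{k-1}r\big) \tag{3.2}$$

are linearly independent. Diagonal matrices with distinct elements are regular, because then $K$ is a Vandermonde matrix with scaled rows. Hence almost every $M\in\mathcal B$ is regular.

**Lemma 3:** If $M$ is regular, if $A=M+\phi rr^T$ and if $\Omega^TA\,\Omega\in\mathcal B$, then the codimension of $\mathcal L(\Omega)$ in $\mathcal B$ is at least $kn/8$.

**Proof:** Let $h=\lfloor n/2\rfloor$. The first $h$ rows of $\Omega$ have rank $h$, and reversing the order of the columns of $\Omega$ changes neither the hypothesis nor $\mathcal L(\Omega)$. We may therefore assume that the leading $h\times j$ submatrix of $\Omega$ has rank $d\ge h/2$, where $j$ is $h$ or $n-h$.

Let $q_1,\dots,q_n$ be the columns of $\Omega$, let $\mathcal W$ be the span of $q_1,\dots,q_j$, and let $\mathcal S$ be the span of the first $h$ coordinate vectors. Then $\mathcal S\cap\mathcal W^\perp$ has dimension $h-d$. Hence the trailing $(n-h)\times(n-j)$ submatrix of $\Omega$ has rank $n-j-(h-d)\ge h/2$.

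Multiplication by $A$ takes $q_i$ into the span of those $q_{i'}$ with $|i'-i|\le s$. We also have the identity

$$A^\ell z=M^\ell z+\phi\sum_{i=0}^{\ell-1}(r^TA^{\ell-1-i}z)\,M^ir,\qquad z\in\mathbb R^n. \tag{3.3}$$

We now choose an interval $\mathcal T$ of indices and matrices $X$ and $Y$ in one of two ways.

If $r\notin\mathcal W+\mathcal S$, we pick $z\in\mathcal W^\perp\cap\mathcal S^\perp$ with $r^Tz\ne0$, and we set

$$\mathcal T=[1,\,h-ks],\qquad X=(q_1\ \cdots\ q_{j-(k+1)s}),\qquad Y=(Az\ \cdots\ A^kz). \tag{3.4}$$

The columns of $Y$ are combinations of the $q_i$ with $i>j-ks$, and $M^\ell z$ vanishes on $\mathcal T$ for $\ell\le k$.

Otherwise we write $r=z+v$ with $z\in\mathcal W$ and $v\in\mathcal S$, and we set

$$\mathcal T=[h+ks+1,\,n],\qquad X=(q_{j+(k+1)s+1}\ \cdots\ q_n),\qquad Y=(z\ \cdots\ A^{k-1}z). \tag{3.5}$$

The columns of $Y$ are combinations of the $q_i$ with $i\le j+ks$, and $M^\ell z$ agrees with $M^\ell r$ on $\mathcal T$ for $\ell\le k$.

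Let a subscript $\mathcal T$ denote restriction to the rows in $\mathcal T$. Both choices have three properties.

1. $X^TNY=0$ holds for every $N\in\mathcal L(\Omega)$, because the indices of the columns of $\Omega$ that occur in $X$ and in $Y$ differ by more than $s$.
2. By equation (3.3), $Y_{\mathcal T}$ is $K_{\mathcal T}$ times a nonsingular triangular matrix. Hence any $k$ rows of $Y_{\mathcal T}$ are independent.
3. $X_{\mathcal T}$ is obtained by deleting $ks$ rows and $(k+1)s$ columns from a matrix of rank at least $h/2$. Hence its rank is at least $h/2-(2k+1)s$.

Let $N$ range over the symmetric matrices of band-width $2k-1$ that vanish outside $\mathcal T\times\mathcal T$. They form a subspace of $\mathcal B$ of dimension $k|\mathcal T|-\frac12k(k-1)$. The map $N\mapsto NY$ is injective on it, because the first nonzero row of $N$ would have at most $k$ nonzero elements, by symmetry, and so it could not annihilate $Y$. Thus the image has codimension $\frac12k(k-1)$ among the $n\times k$ matrices whose rows vanish outside $\mathcal T$. The rank of the map $N\mapsto X^TNY$ is therefore at least

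$$k\{\tfrac12h-(2k+1)s\}-\tfrac12k(k-1)\;\ge\;k\,(\tfrac14n-4ks)\;\ge\;\tfrac18kn. \tag{3.6}$$

The lemma now follows from the first property. □

We fix the planes of $m$ rotations, and we let $\Omega(\theta)$ be their product, where $\theta$ ranges over a product of $m$ circles. The pairs $(\theta,M)$ such that $M$ is regular and $\Omega(\theta)$ performs the task (1.1) form a semialgebraic set. By Lemma 3, its fibre over any $\theta$ has dimension at most $\dim\mathcal B-kn/8$.

The dimension of a semialgebraic set is at most that of its projection plus the greatest dimension of a fibre, and projection does not increase dimension (Bochnak, Coste and Roy, 1998, Sections 2.8 and 9.3). Hence the regular matrices that are served by these planes form a set of dimension at most $m+\dim\mathcal B-kn/8$. This set has measure zero if $m<kn/8$. There are only finitely many choices of planes, and $k\ge\min[s,n/s]/64$, so Theorem 2 holds for $s\le n/32$.

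When $n/32<s<n/2$, we consider the $h$ disjoint pairs of indices $\{i,\,i+n-h\}$, $1\le i\le h$. Each pair gives a nonzero element of $M+\phi rr^T$ outside the band, which stays unchanged unless a rotation involves one of its indices. Thus at least $h/2\ge n/6$ rotations are needed. Because $n/s<32$, the proof of Theorem 2 is complete.

## 4. Updating with extra coordinates

Let $D=\operatorname{diag}(d_1,\dots,d_m)$ with $d_1<\dots<d_m$, and let $z\in\mathbb R^m$ have no zero components. We call an orthogonal matrix $C$ a *Cauchy factor* if, for some such $D$ and $z$, the matrix $C^T(D+zz^T)\,C$ is diagonal with increasing elements $\mu_j$. It is well known (Bunch, Nielsen and Sorensen, 1978) that then

$$d_1<\mu_1<d_2<\dots<d_m<\mu_m\qquad\text{and}\qquad C_{ij}=\frac{z_i\,\zeta_j}{\mu_j-d_i}, \tag{4.1}$$

for some nonzero numbers $\zeta_j$. This section proves the following assertion.

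**Lemma 4:** For every Cauchy factor $C$ of order $m$, there is an orthogonal matrix $Y$ of order $\mathcal O(m\log^32m)$ such that $\rho(C\oplus Y)=\mathcal O(m\log^42m)$.

We first multiply by $C$ in a way that is exact, fast and almost free from cancellation. Then we convert that calculation into rotations.

A *network* is a directed acyclic graph with real weights on its edges, together with input nodes that have no incoming edges and output nodes that have no outgoing edges. It computes the matrix $X$ whose $(i,j)$ element is the sum, over the paths from input $j$ to output $i$, of the products of the weights. Its *majorant* $\overline X$ is the matrix that is computed when every weight is replaced by its modulus, and its *size* is the number of edges. Networks can be added, composed and transposed, and their majorants combine in the same way. We write $|X|$ for the matrix with elements $|X_{ij}|$.

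Let $d$ be a power of two, and let $T$ be a $d\times d$ Toeplitz matrix whose elements have modulus at most $4^d$. We embed $T$ in a circulant of order $2d$ and use fast Fourier transforms in real arithmetic. This gives a network with $\mathcal O(\log2d)$ layers of $\mathcal O(d)$ nodes of bounded degree. Its weights have modulus at most one, except in one layer where the bound is $2d\,4^d$. Hence there is an absolute constant $\gamma\ge2$ such that the greatest column sum of the majorant satisfies

$$\|\overline T\|_1\le\gamma^d. \tag{4.2}$$

We fix $\epsilon=1/(2\gamma^8)$.

**Lemma 5:** For any $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m\in[-1,1]$, the matrix with elements $G_{ij}=1/(1-\epsilon\xi_i\eta_j)$ has a network of size $\mathcal O(m\log^22m)$ such that $\overline G_{ij}\le4$ for all $i$ and $j$.

**Proof:** By adding points, we may assume that $m$ is a power of two. We compute the Vandermonde matrix $V_\xi=(\xi_i^k)$, $0\le k<m$, by the remainder tree of Borodin and Moenck (1974). It evaluates a polynomial by halving the set of points repeatedly. For $d=m/2,m/4,\dots,1$, each step reduces a polynomial $f_0+x^df_1$, where $f_0$ and $f_1$ have degree less than $d$, modulo the monic polynomial $w$ whose zeros are $d$ of the points.

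The quotient is $T_1f_1$ and the remainder is $f_0-T_2T_1f_1$. Here $T_1$ and $T_2$ are triangular Toeplitz matrices, formed from the first $d$ coefficients of $x^d/w(x)$ in powers of $1/x$ and of $w(x)$ in powers of $x$. These coefficients have modulus at most $4^d$. We pass $f_0$ along edges of weight one, so the majorant of the step is $(I\ \ \overline T_2\overline T_1)$, whose 1-norm is at most $\gamma^{2d}$.

The steps with $d>k$ merely copy the coefficient of $x^k$, and the remaining values of $d$ sum to at most $2k$. Thus the network has size $\mathcal O(m\log^22m)$ and satisfies

$$(\overline V_\xi)_{ik}\le\gamma^{4k}. \tag{4.3}$$

Let $E=\operatorname{diag}(\epsilon^k)$, $0\le k<m$, let $g(x)=\prod_j(1-\epsilon\eta_jx)$, and let $T$ be the Toeplitz matrix of multiplication by $g$ modulo $x^m$. Since $g(x)/(1-\epsilon\eta_jx)$ is a polynomial of degree less than $m$, we have $g(\xi_i)G_{ij}=(V_\xi TEV_\eta^T)_{ij}$. We substitute this into the last term of the identity $G_{ij}=\sum_{k<m}(\epsilon\xi_i\eta_j)^k+(\epsilon\xi_i\eta_j)^mG_{ij}$, which gives

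$$G=V_\xi EV_\eta^T+\epsilon^m\operatorname{diag}\big(\xi_i^m/g(\xi_i)\big)\,V_\xi TEV_\eta^T\operatorname{diag}(\eta_j^m). \tag{4.4}$$

The elements of the majorant of the first term are at most $\sum_k(\epsilon\gamma^8)^k\le2$. The coefficients of $g$ have modulus at most $2^m$, and $g(\xi_i)\ge2^{-m}$. Hence the corresponding bound for the second term is $\epsilon^m2^m\gamma^{4m}\gamma^m\sum_k(\epsilon\gamma^4)^k\le2$. □

Next we divide $C$ into blocks of this kind. The division is a semi-separated pair decomposition in the sense of Varadarajan (1998). The bound below is known (see Abam and Har-Peled, 2012), but we include a short proof for points on a line.

**Lemma 6:** For any set of $\nu$ real numbers, there is a list of pairs $(S,S')$ of disjoint subsets, with $\operatorname{diam}S\le\epsilon\operatorname{dist}(S,S')$ and $\sum(|S|+|S'|)=\mathcal O(\nu\log2\nu)$, such that any two of the numbers lie on opposite sides of exactly one pair.

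**Proof:** We use single points if $\nu\le8$. Otherwise, after an affine change of variable, $[-1,1]$ is a shortest interval that contains at least $\nu/4$ points. For $1<\tau<2$, we call a point *inner* if $|x|<\tau$ and *outer* otherwise. There are between $\nu/4$ and $\nu/2$ inner points, because $[-\tau,0]$ and $[0,\tau]$ are shorter than $[-1,1]$.

Let $\delta(x)=\big||x|-\tau\big|$. By averaging over $\tau$, we can make the sum of $\max[0,-\log\delta(x)]$ over the points at most $2\nu$. The *class* of $x$ is the least integer $k\ge0$ with $\delta(x)\ge2^{-k}$, so the classes sum to $\mathcal O(\nu)$.

The combinations of an inner and an outer point whose lesser class is $k$ form two Cartesian products. One has inner class $k$ and outer class at least $k$, and the other has inner class greater than $k$ and outer class $k$. In each product the two sets are at least $2^{-k}$ apart, and the inner points lie in two intervals of length $2^{1-k}$. We cut the inner set into $\mathcal O(1/\epsilon)$ parts of diameter at most $\epsilon2^{-k}$, and we pair each part with the outer set.

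A point of class $k$ occurs in $\mathcal O(k+1)$ of these pairs, so their total contribution is $\mathcal O(\nu)$. Finally, we treat the inner points and the outer points separately by recursion, whose depth is $\mathcal O(\log\nu)$. □

We apply Lemma 6 to the $2m$ numbers $d_i$ and $\mu_j$. For a pair $(S,S')$ at distance $\Delta$, we pick $x_0\in S$, and for $x\in S$ and $y\in S'$ we write

$$\frac1{y-x}=\frac1{y-x_0}\cdot\frac1{1-\epsilon\xi\eta},\qquad\xi=\frac{x-x_0}{\epsilon\Delta},\qquad\eta=\frac{\Delta}{y-x_0}. \tag{4.5}$$

Lemma 5 provides a network for these numbers whose majorant is at most $4/|y-x_0|\le6/|y-x|$. By formula (4.1), scaled parts of this network and of its transpose give the two blocks of $C$ that belong to the pair. Every element of $C$ is in exactly one block. Hence $C$ has a network of size $\mathcal O(m\log^32m)$ with $|C|\le\overline C\le6|C|$.

The interlacing (4.1) shows that, after changes of sign of rows and columns, $|C|$ is $C$ minus twice its strictly lower triangular part. By repeated bisection of the indices, that part is a sum of $\lceil\log_2m\rceil$ matrices, each consisting of submatrices of $C$ in disjoint rows and columns. Each of these matrices has norm at most one, so

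$$1\le\alpha:=\|\overline C\|_2\le6\,(1+2\lceil\log_2m\rceil). \tag{4.6}$$

**Proof of Lemma 4:** The elements of $\overline C$ are positive, so Perron's theorem gives positive vectors $p$ and $q$ with $\overline Cp=\alpha q$ and $\overline C^Tq=\alpha p$. We delete edges of zero weight, and then everything that is not on a path from an input to an output. Let $w_e$ be the weight of the edge $e=(u,v)$. We define positive numbers on the nodes by the recurrences

$$a(v)=\sum_{e=(u,v)}|w_e|\,a(u),\qquad b(u)=\sum_{e=(u,v)}|w_e|\,b(v), \tag{4.7}$$

beginning with $a=p_j$ at input $j$ and $b=q_i$ at output $i$. Thus $b/a$ equals $\alpha$ at every input and $1/\alpha$ at every output. We set

$$\sigma_e=\{|w_e|\,b(v)/b(u)\}^{1/2},\qquad\tau_e=\operatorname{sign}(w_e)\,\{|w_e|\,a(u)/a(v)\}^{1/2}. \tag{4.8}$$

The $\sigma_e$ on the edges that leave a node form a unit vector, and so do the $\tau_e$ on the edges that enter a node. Along a path from an input to an output, the product of the numbers $\sigma_e\tau_e$ telescopes to $\alpha^{-1}\prod w_e$.

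We assign one coordinate to each node and each edge, the inputs being first and all other coordinates being zero initially. We visit the nodes in topological order. At a node that is not an input, an orthogonal transformation of the node and its incoming edges places in the node the combination of the edge values with coefficients $\tau_e$. Then, unless the node is an output, an orthogonal transformation of the node and its outgoing edges places $\sigma_e$ times the node value in each edge $e$. Only one row or one column of each transformation is prescribed, so it needs one rotation per edge. Finally we exchange the outputs with the inputs.

The result is an orthogonal matrix $W$, of order and cost $\mathcal O(m\log^32m)$, whose leading $m\times m$ submatrix is $C/\alpha$.

We remove the factor $1/\alpha$ by the oblivious amplitude amplification of Berry *et al.* (2014). Let $k\ge0$ be the least integer such that $\theta=\pi/(4k+2)$ satisfies $\sin\theta\le1/\alpha$, so $k=\mathcal O(\log2m)$. By rotating each of the first $m$ coordinates with a new one, we make the leading submatrix of $W$ equal to $\sin\theta\,C$. Let $P$ project onto the first $m$ coordinates, and let

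$$Z=W(2P-I)W^T(I-2P). \tag{4.9}$$

For a unit vector $x\in\mathbb R^m$, extended by zeros, we have $Wx=\sin\theta\,Cx+\cos\theta\,y$ for a unit vector $y$ with $Py=0$. Further, $WPW^TCx=\sin\theta\,Wx$. Hence, on the plane of $y$ and $Cx$, the matrix $Z$ is the reflection in the line of $y$ followed by the reflection in the line of $Wx$. It therefore turns this plane through $2\theta$ from $y$ towards $Cx$.

Because $(2k+1)\theta=\pi/2$, we obtain $Z^kWx=Cx$. Thus $Z^kW$ has the form $C\oplus Y$, and its cost is at most $(2k+1)\rho(W)$. □

## 5. Updating without extra coordinates

Lemma 4 needs more coordinates than are available, and it disturbs the extra ones by an unwanted matrix $Y$. We meet the first difficulty by cutting $C$ into smaller factors. We meet the second by arranging that the disturbances cancel.

We fix $n$, which we may assume to be large, and we write $L=\log n$. For an orthogonal matrix $U$ of order $m\le n$, we define

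$$\rho_n(U)=\rho(U\oplus I),\qquad\rho_n^*(U)=\min_Y\rho(U\oplus Y), \tag{5.1}$$

where $I$ and the orthogonal matrix $Y$ have order $n-m$. Both costs are subadditive, are at most $\rho(U)$, and have compact level sets. The identity $(X\oplus Y)(U\oplus I)(X\oplus Y)^T=XUX^T\oplus I$ provides the cancellation, since it gives

$$\rho_n(XUX^T)\le\rho_n(U)+2\rho_n^*(X). \tag{5.2}$$

We say that an orthogonal matrix $X$ has *type $p$* if there are diagonal matrices $D$ and $\Lambda$ such that $X^TDX-\Lambda$ has rank at most $p$ and no eigenvalue of $D$ has multiplicity greater than $p$.

**Lemma 7:** Take either of the costs (5.1), and suppose that every Cauchy factor of order $m$ costs at most $\beta$. Then every $m\times m$ matrix $D\pm zz^T$, with $D$ diagonal, is diagonalized by an orthogonal matrix of cost at most $\beta+m$. Further, every $m\times m$ matrix of type $p$ costs at most $p\beta+\mathcal O(pm)$.

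**Proof:** Negation allows us to take the plus sign. If $D$ has distinct elements and $z$ has no zero components, then a permutation times a Cauchy factor is suitable. The other cases follow by compactness.

If $X$ has type $p$, then $X\Lambda X^T$ is $D$ plus $p$ terms of the form $\pm zz^T$. Hence the multiplicities in $\Lambda$ are at most $2p$, and $p$ applications of the first assertion give a matrix $Q$ such that $Q^TX\Lambda X^TQ$ is diagonal. After permutations of its rows and columns, $Q^TX$ is block diagonal with blocks of order at most $2p$, so its cost is $\mathcal O(pm)$. □

Matrices of bounded type arise from subspaces that are nearly invariant. Let $D$ be diagonal with distinct elements, and let $P$ be the orthogonal projection onto a subspace $\mathcal E$. The *defect* of $\mathcal E$ is

$$\operatorname{rank}\{(I-P)DP\}=\tfrac12\operatorname{rank}(DP-PD). \tag{5.3}$$

A *Ritz basis* of $\mathcal E$ is an orthonormal basis that diagonalizes the compression $PDP$ on $\mathcal E$. For $\mathcal E\subset\mathcal H$, we write $\mathcal H\ominus\mathcal E$ for the orthogonal complement of $\mathcal E$ in $\mathcal H$. By equation (5.3), its defect is at most the sum of the defects of $\mathcal E$ and $\mathcal H$.

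**Lemma 8:** Let $\mathcal E\subset\mathcal H$ have defects at most $\delta$. Then the matrix that changes a Ritz basis of $\mathcal H$ into a Ritz basis of $\mathcal E$ followed by one of $\mathcal H\ominus\mathcal E$ has type $2\delta+1$.

**Proof:** Let $P$ project onto $\mathcal H$. An eigenvector of the compression that is annihilated by $(I-P)D$ is an eigenvector of $D$. Therefore the eigenvalues of the compression have multiplicity at most $\delta+1$. In the second basis the compression is diagonal, except for two off-diagonal blocks of rank at most $\delta$. □

**Lemma 9:** For any integer $k\ge1$, a Cauchy factor $C$ of order $m$ is a product of at most $3\lceil m/k\rceil^2$ matrices $I\oplus X\oplus I$, where each $X$ has order at most $2k$, and $X$ or $X^T$ has type 5.

**Proof:** Let $D$ and $z$ belong to $C$, and let $a$ and $b$ run through the values $0,k,2k,\dots,m$, the last step being shorter if necessary. Let $\mathcal H_{ab}$ be the intersection of the span of the first $a$ coordinate vectors with the span of the first $b$ columns of $C$. If $x\in\mathcal H_{ab}$ and $z^Tx=0$, then $Dx=(D+zz^T)x$ is in both spans. Hence $\mathcal H_{ab}$ has defect at most one.

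To each edge of the grid of points $(a,b)$ we attach the orthogonal difference of the spaces at its ends. This difference has dimension at most $k$ and defect at most two, and we fix a Ritz basis of it. By concatenation, every increasing path from $(0,0)$ to $(m,m)$ gives an orthonormal basis of $\mathbb R^m$. We can take the basis of the path through $(0,m)$ to be the coordinate basis.

We move this path across one cell of the grid at a time, until it passes through $(m,0)$. A move alters only the basis vectors of two consecutive edges. They span the orthogonal difference of the spaces at two opposite corners of the cell, which has dimension at most $2k$ and defect at most two. Passing through a Ritz basis of this difference, we see from Lemma 8 that the move needs two factors of the stated kind.

On the final path, each nonzero edge space is spanned by consecutive columns of $C$. These columns diagonalize the compression of $D+zz^T$, which differs from that of $D$ by a matrix of rank one. Therefore one more factor of type 5 for each of these edges produces $C$. □

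We now prove three bounds in turn. The second and third, and also Theorem 3, use the following remark. If $F(1)=0$ and

$$F(m)\le F(\lfloor m/2\rfloor)+F(\lceil m/2\rceil)+\mathcal O(mL^j+m^2L^7/n), \tag{5.4}$$

where $m\le n$, then $F(m)=\mathcal O(mL^{j+1}+m^2L^7/n)$. Indeed, there are $\mathcal O(L)$ levels of recursion, and the contributions of the quadratic terms decrease geometrically.

**The first bound.** Every Cauchy factor of order $m\le n/2$ satisfies

$$\rho_n^*(C)=\mathcal O(mL^4+m^2L^7/n). \tag{5.5}$$

To prove it, we choose an integer $k_0$ of magnitude $n/L^3$ such that Lemma 4 uses at most $\lfloor n/2\rfloor$ coordinates in total for all orders up to $2k_0$. Let $X$ or $X^T$ have type 5 and order $\ell\le2k_0$. Lemma 7, with $\lfloor n/2\rfloor$ in place of $n$, gives an $n\times n$ matrix $W=X\oplus Y\oplus I_\ell$ of cost $\mathcal O(\ell L^4)$. If $\Pi$ exchanges the first $\ell$ and the last $\ell$ coordinates, then

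$$W\,\Pi\,W^T\,\Pi=X\oplus I\oplus X^T. \tag{5.6}$$

We apply Lemma 9 with $k=\min[m,k_0]$, and we form each factor by equation (5.6). We relabel the coordinates so that the unwanted block $X^T$ always lies outside the first $m$ of them, which is possible because $\ell\le m\le n/2$. The total cost is $\mathcal O((m/k)^2\,kL^4)$, which is the bound (5.5).

**The second bound.** If $U$ is orthogonal of order $m\le n/2$, and if $DU-UD$ has rank at most three for a diagonal matrix $D$ with distinct elements, then

$$\rho_n(U)=\mathcal O(mL^5+m^2L^7/n). \tag{5.7}$$

The proof combines the factorization of an orthogonal matrix along subspaces of the range of $I-U$ (see Brady and Watt, 2002) with the preservation of displacement rank by Schur complements (see Kailath and Sayed, 1995).

The average of $\det(I-U\Sigma)$ over the sign matrices $\Sigma$ is one, so we may assume that $K=I-U$ is nonsingular. The orthogonality of $U$ is equivalent to each of the equations

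$$K+K^T=K^TK\qquad\text{and}\qquad K^{-1}+K^{-T}=I. \tag{5.8}$$

The first one shows that $K$ has a positive definite symmetric part. Hence Gaussian elimination without pivoting gives $K=\sum_{i=1}^ml_iu_i^T$, where the $l_i$ and the $u_i$ are two bases of $\mathbb R^m$. For $0\le a\le m$, we set $K_a=\sum_{i>a}l_iu_i^T$ and $U_a=I-K_a$.

The nonzero part of $K_a$ is a Schur complement of $K$, whose inverse is the trailing principal submatrix of $K^{-1}$ of order $m-a$. This submatrix inherits the second of equations (5.8), so $U_a$ is orthogonal. Moreover, the rank of a commutator with a diagonal matrix is not increased by inversion or by taking a principal submatrix. Hence $DK_a-K_aD$ has rank at most three.

For $a<b$, let $\mathcal E_{ab}$ be the span of $l_{a+1},\dots,l_b$, which is the range of $K_a-K_b$. Its defect is at most six. The orthogonal matrix $U_{ab}=U_aU_b^T$ satisfies

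$$I-U_{ab}=(K_a-K_b)\,U_b^T, \tag{5.9}$$

so it maps $\mathcal E_{ab}$ to itself and is the identity on the orthogonal complement. We fix a Ritz basis of each $\mathcal E_{ab}$, and we let $\widehat U_{ab}$ be the matrix of order $b-a$ that represents $U_{ab}$ in it. We can take $\widehat U_{0m}=U$, and the matrices $\widehat U_{a\,a+1}=\pm1$ cost nothing.

For $a<c<b$ we have $U_{ab}=U_{ac}U_{cb}$, and $\mathcal E_{ab}$ contains $\mathcal E_{ac}$ and $\mathcal E_{cb}$. Thus Lemma 8 gives

$$\widehat U_{ab}=X_1(\widehat U_{ac}\oplus I)X_1^T\;X_2(\widehat U_{cb}\oplus I)X_2^T, \tag{5.10}$$

where $X_1$ and $X_2$ have type 13. We choose $c$ midway between $a$ and $b$. Then inequality (5.2), Lemma 7 and the bound (5.5) provide the recurrence (5.4) with $j=4$, which proves the bound (5.7).

**The third bound.** Every Cauchy factor of order $m\le n$ satisfies

$$\rho_n(C)=\mathcal O(mL^6+m^2L^7/n). \tag{5.11}$$

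First let $2\le m\le n/2$. Any numbers that interlace as in expression (4.1) belong to a Cauchy factor, because one can use Löwner's formula $z_i^2=\prod_j(\mu_j-d_i)/\prod_{j\ne i}(d_j-d_i)$ (see Gu and Eisenstat, 1994). Let $C_1$ be a Cauchy factor for the first $\lfloor m/2\rfloor$ pairs $(d_i,\mu_i)$ of $C$, and let $C_2$ be one for the remaining pairs.

With $\Lambda=\operatorname{diag}(\mu_j)$, the matrices $DC-C\Lambda$ and $D(C_1\oplus C_2)-(C_1\oplus C_2)\Lambda$ have ranks one and two. It follows that

$$C=U\,(C_1\oplus C_2),\qquad\operatorname{rank}(DU-UD)\le3. \tag{5.12}$$

The bound (5.7) now gives the recurrence (5.4) with $j=5$, as required. If $m>n/2$, we apply Lemma 9 with $k=\lfloor n/4\rfloor$. It yields a bounded number of factors of order at most $n/2$, each of which costs $\mathcal O(nL^7)$ by Lemma 7 and the case that has just been proved.

**Proof of Theorem 3:** We use the splitting of Cuppen (1981), in its form for band matrices (Arbenz, 1992). We partition a band matrix of order $m$ into two nearly equal parts. Its off-diagonal block is $\sum_{i=1}^su_iv_i^T$, where only the last $s$ components of $u_i$ and the first $s$ components of $v_i$ can be nonzero. Subtraction of the $s$ matrices $z_iz_i^T$, where $z_i^T=(u_i^T\ v_i^T)$, leaves a direct sum of two matrices of band-width $2s+1$.

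We diagonalize these two matrices recursively, and then we restore the rank one terms one at a time. By Lemma 7 and the bound (5.11), each term adds $\mathcal O(mL^6+m^2L^7/n)$ to the cost $\rho_n$. The recurrence (5.4) with $j=6$ shows that the whole band matrix is diagonalized by $\mathcal O(snL^7)$ rotations. Each of the $p$ further terms of rank one costs $\mathcal O(nL^7)$. □

## 6. Conclusions

The two methods that are proposed by Powell (1997) take $s$ of magnitudes $n^{2/3}$ and $n^{3/5}$. Both exceed $n^{1/2}$, so Theorem 2 shows that no choice of planes or angles can reduce their numbers of rotations per update by more than a constant factor, for almost every band matrix. This statement concerns one update of a general matrix. It does not apply to a method that keeps $M$ in a special set. In particular, Theorem 3 allows $M$ to be kept diagonal with $\mathcal O(n\log^7n)$ rotations per update.

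For narrow bands, the quadratic magnitude is due to the restrictions on the rotations. Theorem 3 shows that $\mathcal O(n\log^7n)$ rotations diagonalize every symmetric quindiagonal, arrowhead or cyclic tridiagonal matrix. Thus the exclusion of cancellation is essential to the bounds of Stewart (1997).

The familiar long products can even be shortened without changing their values. Let $M$ be tridiagonal, let $M+\phi rr^T$ have distinct eigenvalues, and let $\Omega$ be any orthogonal matrix that makes expression (1.1) tridiagonal. Then $\Omega$ is the product of a matrix from Theorem 3, a signed permutation and the transpose of another such matrix, so $\rho(\Omega)=\mathcal O(n\log^7n)$. The same bound holds for the discrete orthonormal polynomial transform of any positive weights on $n$ distinct real points, because it is the eigenvector matrix of an unreduced tridiagonal matrix.

Theorem 3 is not offered as a practical procedure. Its angles depend on exact eigenvalues, and its constant factor is very large. We have not determined the correct power of the logarithm in $R(n,1)$, which lies between one and seven. Nor have we shown that the bound of Theorem 1 holds for almost all data.
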